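# Separable Protocols for Dynamic Belief Elicitation: An Iterated Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-neutral expert reports, at each of $T$ dates, his beliefs about an outcome and about his own future beliefs. His payoff lies in $[0,1]$ and must be a sum of terms, each depending only on a prescribed subset of the reports and the outcome. If no single misreport may ever gain him more than $\varepsilon$, how costly can a false initial report be made? We answer this for every pattern of terms and every pair of initial beliefs. As $\varepsilon\to0$, the largest cost is of order $\varepsilon^{1-2^{1-L}}$, where $L$ is the number of terms that must be chained to tie the difference between the two beliefs to the outcome. It is $O(\varepsilon)$ if there is no such chain. In particular, no strategyproof direct protocol is a sum of terms that each omit a report or the outcome. When each report is scored only against the next, $L=T$, and we also find the best asymptotic constant for a binary outcome. The worst-case exponent is unchanged if truthfulness is required only ex ante.

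## 1 Introduction

Chambers and Lambert (2014, 2021) show that an expert can be given strict incentives to reveal what he believes about an outcome and how he expects those beliefs to evolve. The payoff in their protocols depends jointly on all his reports and the outcome. They also show that the most obvious simplification fails: a *stage-separated* protocol, which pays for each consecutive pair of reports separately, cannot be strategyproof (2014, Proposition 5).

Much lies between these two results. A payment could involve three reports, or any two reports and the outcome, or everything but one report. One could also tolerate a slight temptation to lie. We ask: *given which reports may enter a common payment, and given a bound on the gain from lying, how strongly can each feature of the expert's beliefs be elicited?*

A story shows what is at stake. Dana retains an analyst, Eli, to forecast whether a drug will be approved in six years. To settle accounts as she goes, she scores each annual report against the next one, and the sixth against the outcome. She has a budget of \$1,000,000 and insists that no single misreport ever gain Eli more than \$1. Suppose that Eli knows from the start that the drug will fail. We show that, however Dana designs the scores, announcing in the first year that approval is certain costs him less than \$15. Had she scored that report against the outcome, the lie could have cost him the whole budget.

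Our main result, Theorem 1, gives the general law for a risk-neutral expert who reports his beliefs directly and is paid in $[0,1]$. To each pattern of payments and each pair of initial beliefs we attach a number $L$ of links. If misreports gain at most $\varepsilon$, the best penalty for reporting one belief when the other is true is of order $\varepsilon^{1-2^{1-L}}$. The only possible exponents are thus $0,\frac12,\frac34,\frac78,\dots$, and one family of protocols attains them for all pairs at once. When $L$ is infinite the penalty is $O(\varepsilon)$. For finite $L$, making the penalty $K$ times the temptation takes a budget of order $K^{2^{L-1}}$ times the temptation.

With $\varepsilon=0$, the theorem says exactly what each pattern can elicit. An initial belief about beliefs at dates $t_1,\dots,t_j$ can be strictly elicited if and only if a single payment involves the initial report, all those dates, and the outcome. So the joint dependence in the Chambers–Lambert protocols cannot be reduced at all. What is lost otherwise can be very valuable. With enough outcomes, there are two experts who lose nothing by impersonating each other under any truthful protocol that lacks the full interaction, although one succeeds surely at a task at which the other almost always fails.

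Section 2 works out an example, and Section 3 presents the model. Section 4 contains the main results, and Section 5 extends the worst-case bound to ex ante truthfulness. Section 6 discusses related work, and Section 7 concludes.

## 2 A simple example: a chain of quadratic scores

Let the outcome be $x\in\{-1,1\}$. Let $m_t$ be the expectation of $x$ implied by the report at date $t$, and set $m_{T+1}=x$. Dana pays

$$\sum_{t=1}^T w_t\left(m_tm_{t+1}-\tfrac12m_t^2\right),\qquad w_t=2\varepsilon\,(4\varepsilon)^{-2^{t-T}}.$$

Each term is a proper scoring rule for the next report. The weights satisfy $w_T=\frac12$ and $w_{t-1}^2=2\varepsilon w_t$.

Suppose Eli shifts his report by $d$ at date $t\ge2$ and is truthful afterwards. This improves the score of his previous report by at most $w_{t-1}|d|$, and it costs him $w_td^2/2$ in expectation. His net gain is at most $w_{t-1}^2/(2w_t)=\varepsilon$. At date 1, a shift only loses $w_1d^2/2$.

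The payoffs lie in an interval of length $2\sum_tw_t$, which decreases to 1 as $\varepsilon\to0$. Rescale them into $[0,1]$, and consider the two experts who are certain of opposite outcomes. Their losses from impersonating each other at date 1 add up to

$$(1+o(1))\,4w_1=(1+o(1))\,8\varepsilon\,(4\varepsilon)^{-2^{1-T}}.\tag{1}$$

Each link therefore replaces the strength of incentives by roughly its geometric mean with $\varepsilon$. Proposition 2 shows that no stage-separated protocol improves on (1).

## 3 Model

The outcome takes values in a compact metrizable space $\mathcal X$ with at least two points, and is revealed at date $T+1$. Let $Z_{T+1}=\mathcal X$ and $Z_t=\Delta(Z_{t+1})$, with the weak-* topology. At date $t$ the expert privately holds a *belief tree* $z_t\in Z_t$, from which $z_{t+1}$ is then drawn. He reports some $q_t\in Z_t$.

A *payoff rule* is a Borel map $\Pi:Z_1\times\dots\times Z_{T+1}\to[0,1]$ of the reports and the outcome. For a history $h$ of $t-1$ reports, define $W_{T+1}=\Pi$ and

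$$U_t(h,q;z)=\int W_{t+1}(h,q,y)\,dz(y),\qquad W_t(h,z)=U_t(h,z;z).$$

Thus $U_t(h,q;z)$ is the expected payoff of an expert who believes $z$, reports $q$, and is truthful afterwards. It is affine in $z$.

**Definition 1.** A rule is *$\varepsilon$-truthful* if $U_t(h,q;z)\le W_t(h,z)+\varepsilon$ for all $t,h,q,z$. It is *truthful* if this holds with $\varepsilon=0$. For $p,q\in Z_1$, the *incentive* of $p$ against $q$ is
$$I(p,q)=W_1(p)-U_1(q;p).$$

By backward induction, no strategy gains more than $T\varepsilon$ in total. Likewise, an expert who reoptimizes after a false first report recovers at most $(T-1)\varepsilon$ of $I(p,q)$. A rule that is strategyproof in the sense of Chambers and Lambert is truthful and has $I(p,q)>0$ for all $p\ne q$.

**Definition 2.** A *pattern* $\mathcal H$ is a family of subsets of $\{1,\dots,T+1\}$ that contains the singletons and is closed under taking subsets. A rule *follows* $\mathcal H$ if $\Pi=\sum_{S\in\mathcal H}\Pi_S$, where $\Pi_S$ is bounded, Borel, and depends only on the arguments with dates in $S$.

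The individual terms may be large, discontinuous and improper. Stage-separated rules follow the pattern generated by the pairs $\{t,t+1\}$.

**Definition 3.** A *chain* for a sequence of dates $t_0<\dots<t_j=T+1$ is a division of the sequence into consecutive runs, called *links*. Each link has at least two dates, belongs to $\mathcal H$, and starts at the date where the preceding link ends. The *length* of the sequence is the least number of links in a chain, or $\infty$ if there is no chain.

For example, if $T=4$ and each payment may have three arguments, then $(1,2,3,4,5)$ has length two, with links $\{1,2,3\}$ and $\{3,4,5\}$.

We next describe the ways in which two belief trees can differ.

**Definition 4.** A *question* is a finite rooted tree whose nodes $v$ carry dates $t(v)$ that strictly increase away from the root. Each leaf has date $T+1$ and carries a continuous function $a_v:\mathcal X\to[0,1]$. The *forecast* of a node at a date $t<t(v)$, and the *answer* at an internal node $u$, are defined recursively by

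$$e_v^t(z)=\mathsf E\left[a_v(z_{t(v)})\mid z_t=z\right],\qquad a_u(z)=\exp\Big(\sum_{c\text{ child of }u}e_c^{t(u)}(z)\Big).$$

We identify a question with its root. A *branch* is the sequence of dates from the root to a leaf. Answers and forecasts are continuous and nonnegative, and forecasts are affine in $z$. Exponentials are convenient because they are convex and closed under products.

**Definition 5.** The *length* of a question with root date above 1 is the largest length of a sequence formed by date 1 followed by a branch. For $p,q\in Z_1$, let $L(p,q)$ be the least length of a question $v$ with $e_v^1(p)\ne e_v^1(q)$, or $\infty$ if there is none.

Questions capture the *induced belief trees* of Chambers and Lambert. Let $\varphi^t_\emptyset(z)$ be the law of the outcome given $z_t=z$. For a nonempty $A\subseteq\{t+1,\dots,T\}$ with least element $s$, let $\varphi_A^t(z)$ be the law of $\varphi^s_{A\setminus\{s\}}(z_s)$ given $z_t=z$. We write $\varphi_A=\varphi^1_A$ and call it a belief of order $|A|+1$. Note that $\varphi_{\{2,\dots,T\}}(p)=p$.

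**Lemma 1.** *The date-$t$ forecasts of questions whose branches all equal $A\cup\{T+1\}$ are continuous functions of $\varphi_A^t$, and together they determine it.*

*Proof.* This is clear for $A=\emptyset$. Otherwise let $s=\min A$, and assume the claim for $A\setminus\{s\}$ at date $s$. The answers at the roots of the questions under consideration are then continuous functions of $\varphi^s_{A\setminus\{s\}}$. They separate its values and are closed under products. By the Stone–Weierstrass theorem, their expectations determine its law. ∎

## 4 Main results

### 4.1 The square-root law

Write $\alpha(L)=1-2^{1-L}$ and $\alpha(\infty)=1$, and adopt the convention $0^0=1$.

**Theorem 1.** *Fix a pattern $\mathcal H$.*

*(i) There is a constant $C$, depending only on $T$, such that for every $\varepsilon\in[0,1]$, every $\varepsilon$-truthful rule that follows $\mathcal H$, and all $p,q\in Z_1$,*
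$$I(p,q)\le C\,\varepsilon^{\alpha(L(p,q))}.$$

*(ii) There are $\varepsilon$-truthful rules $\Pi^\varepsilon$, $\varepsilon\in[0,1]$, that follow $\mathcal H$ and satisfy*
$$I(p,q)\ge c(p,q)\,\varepsilon^{\alpha(L(p,q))}$$
*whenever $L(p,q)<\infty$. Here $c(p,q)>0$ does not depend on $\varepsilon$.*

The idea behind (i) is as follows. Incentives depend on how the payoff differs across reports, so we track such differences backward in time. At each date, an envelope formula expresses a difference across past reports through a difference that also involves the current report. These mixed differences vanish once they involve more dates than any one payment does. All that survives is the error in the envelope formula. That error is the geometric mean of $\varepsilon$ and the current report's own incentive, and it starts a new link.

For (ii), we pass exact bets along each link, and we join successive links by quadratic scores weighted as in Section 2.

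#### Proof of Theorem 1(i)

A truthful rule is $\varepsilon$-truthful for every $\varepsilon>0$, so we may assume $\varepsilon>0$.

**Lemma 2.** *Fix a date $s\le T$, a history $k$ of $s-1$ reports, beliefs $y,y'\in Z_s$ and an integer $N\ge1$. Let $y_i=y+\frac iN(y'-y)$ and $g_k(q)=U_s(k,q;y')-U_s(k,q;y)$. Then*

$$-N\varepsilon\;\le\; W_s(k,y')-W_s(k,y)-\frac1N\sum_{i=0}^{N-1}g_k(y_i)\;\le\; N\varepsilon+\frac{g_k(y')-g_k(y)}N .$$

*Proof.* Neither of $y_i,y_{i+1}$ gains more than $\varepsilon$ by reporting the other. Since $U_s$ is affine in the belief,
$$g_k(y_i)/N-\varepsilon\le W_s(k,y_{i+1})-W_s(k,y_i)\le g_k(y_{i+1})/N+\varepsilon .$$
Sum over $i$. ∎

Given two histories $h,h'$ of $t$ reports and a nonempty $B\subseteq\{1,\dots,t\}$, define the mixed difference
$$\Delta_BF=\sum_{E\subseteq B}(-1)^{|E|}F(h^E),$$
where $h^E$ agrees with $h'$ on $E$ and with $h$ elsewhere. Bounds on $\Delta_BF$ are understood to hold for all $h,h'$. A mixed difference annihilates any function that ignores a date in $B$. Applying this term by term gives

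$$\Delta_BU_t(\cdot\,;z)=0\quad\text{if }B\notin\mathcal H.\tag{2}$$

Let $Q(B,L)$ be the set of questions with the following two properties:

- The root date exceeds $\max B$.
- Each branch, preceded by the dates in $B$, has a chain of at most $L$ links whose first link contains $B$ and the root date.

In particular $Q(B,0)$ is empty. Call $z,z'\in Z_t$ *$(B,L)$-alike* if $e_v^t(z)=e_v^t(z')$ for every $v\in Q(B,L)$ with $t(v)>t$. Put $\delta_L=\varepsilon^{1-2^{-L}}$.

**Lemma 3.** *There are constants $C_t$, depending only on $t$ and $T$, such that for every integer $L\ge0$, every nonempty $B\subseteq\{1,\dots,t\}$, and all $(B,L)$-alike $z,z'\in Z_t$,*
$$\big|\Delta_B[U_t(\cdot\,;z)-U_t(\cdot\,;z')]\big|\le C_t\,\delta_L .$$

*Proof.* We take every $C_t\ge2^T$, which settles the case $L=0$. Let $L\ge1$, and argue by backward induction on $t$.

Suppose $t=T$. If $B\cup\{T+1\}\in\mathcal H$, then every leaf belongs to $Q(B,L)$, so $z=z'$. Otherwise $\Delta_B\Pi(\cdot,x)$ does not depend on $x$. In both cases the left side is zero.

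Now let $t<T$ and $s=t+1$. Fix $h,h'$ and an arbitrary $q^\circ\in Z_s$, and write
$$D(q,y)=\Delta_BU_s(\cdot,q;y),\qquad G(y)=D(y,y)-D(q^\circ,y).$$
The quantity to be bounded is
$$\int D(y,y)\,d(z-z')(y)=\int D(q^\circ,y)\,d(z-z')(y)+\int G\,d(z-z').\tag{3}$$

*Step 1.* Let $\bar z,\bar z'\in Z_s$ be the barycenters of $z,z'$. They are $(B,L)$-alike, because $e_v^s(\bar z)=e_v^t(z)$ whenever $t(v)>s$. Since $D(q^\circ,\cdot)$ is an integral against the belief, the first term on the right of (3) equals $D(q^\circ,\bar z)-D(q^\circ,\bar z')$. By induction its absolute value is at most $C_s\delta_L$.

If $B\cup\{s\}\notin\mathcal H$, then $G=0$ by (2), and we are done. Assume from now on that $B\cup\{s\}\in\mathcal H$. Call $y,y'\in Z_s$ *twins* if they are both $(B\cup\{s\},L)$-alike and $(\{s\},L-1)$-alike.

*Step 2: $G$ nearly agrees on twins.* Let $y,y'$ be twins, and use the notation of Lemma 2. The induction hypothesis, applied to the two kinds of likeness, gives for all $q,q'$ and $k$

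$$\big|\Delta_B[g_\cdot(q)-g_\cdot(q')]\big|\le C_s\delta_L,\qquad |g_k(q)-g_k(q')|\le C_s\delta_{L-1}.$$

We have
$$G(y')-G(y)=\Delta_B\big[W_s(\cdot,y')-W_s(\cdot,y)-g_\cdot(q^\circ)\big].$$
Applying Lemma 2 at each of the $2^{|B|}$ histories in this difference yields
$$|G(y')-G(y)|\le C_s\delta_L+2^T\left(N\varepsilon+C_s\delta_{L-1}/N\right).$$
Choose $N=\lceil\varepsilon^{-2^{-L}}\rceil$. Then $N\varepsilon\le2\delta_L$ and $\delta_{L-1}/N\le\delta_L$, so
$$|G(y')-G(y)|\le\big(C_s+2^T(2+C_s)\big)\delta_L.\tag{4}$$

*Step 3: $z$ and $z'$ can be coupled on twins.* Let $\mathcal V=Q(B\cup\{s\},L)\cup Q(\{s\},L-1)$. If $\mathcal V$ is empty, any coupling will do. Otherwise choose $v_1,v_2,\ldots\in\mathcal V$ whose date-$s$ forecasts are uniformly dense among those of $\mathcal V$. Set $\sigma(y)=(e^s_{v_i}(y))_i$. Two beliefs are twins exactly when they have the same value of $\sigma$.

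Attach any finite nonempty list of the $v_i$, with repetitions allowed, to a new root of date $s$. The resulting question belongs to $Q(B,L)$. Indeed, a branch through a member of $Q(B\cup\{s\},L)$ keeps its chain. A branch through a member of $Q(\{s\},L-1)$ receives the additional first link $B\cup\{s\}$.

Hence the exponential of any finite sum of coordinates of $\sigma$ has the same expectation under $z$ and $z'$. By the Stone–Weierstrass theorem on the compact set $\sigma(Z_s)$, the law of $\sigma$ is the same under $z$ and $z'$. Draw $\sigma$ from this law, and then draw $y$ and $y'$ from the corresponding conditional distributions of $z$ and $z'$. They are almost surely twins.

The right side of (4) therefore bounds the second term in (3). We may take $C_t=2C_s+2^T(2+C_s)$. ∎

To finish, note that $p$ and $q$ are $(\{1\},L)$-alike for every integer $L<L(p,q)$. Lemma 3, with the histories $h=p$ and $h'=q$, gives $I(p,q)+I(q,p)\le C_1\delta_L$. Take $L=L(p,q)-1$, or let $L\to\infty$ if $L(p,q)=\infty$. Since $I(q,p)\ge-\varepsilon$, part (i) holds with $C=C_1+1$. ∎

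#### Proof of Theorem 1(ii)

Fix a question $v$ of finite length $L$, and give its root a parent of date 1. For a node $c$ whose parent has date $t$, abbreviate $m_c=e_c^t$.

*Step 1: forming links.* Working down from $v$, assign to each node $c$ a set $B(c)$ and a level $\lambda(c)$. The node $v$ is *opening*, with $B(v)=\{1,t(v)\}$ and $\lambda(v)=1$. For any other node $c$, with parent $u$:

- If $B(u)\cup\{t(c)\}\in\mathcal H$, then $c$ is *continuing*, with $B(c)=B(u)\cup\{t(c)\}$ and $\lambda(c)=\lambda(u)$.
- Otherwise $c$ is *opening*, with $B(c)=\{t(u),t(c)\}$ and $\lambda(c)=\lambda(u)+1$.

Because $L$ is finite, every $B(c)$ belongs to $\mathcal H$. Because $\mathcal H$ is closed under subsets, the $i$th link formed on a branch ends no earlier than the $i$th link of any other chain for that branch. So all levels are at most $L$.

*Step 2: the rule.* For a leaf $u$, let $R_u=a_u(x)$. For an internal node $u$, let

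$$R_u=a_u(q_{t(u)})\Big[1+\sum_{c\text{ continuing child of }u}\big(R_c-m_c(q_{t(u)})\big)\Big].$$

By induction, if the expert is truthful from date $t(u)$ on, then $R_u$ has conditional expectation $a_u(z_{t(u)})$ at that date.

Set $w_i=\varepsilon^{1-2^{i-L}}$ for $1\le i\le L$, so that $w_i\le1$ and $w_{i-1}^2=\varepsilon w_i$. Writing $c^-$ for the parent of $c$, define

$$\Pi^\circ=\sum_{c\text{ opening}}w_{\lambda(c)}\Big[2\,m_c(q_{t(c^-)})\,R_c-m_c(q_{t(c^-)})^2\Big].$$

Expanding the $R_c$ writes $\Pi^\circ$ as a finite sum of products, each involving only the dates in a single set $B(\cdot)$. So $\Pi^\circ$ follows $\mathcal H$.

*Step 3: deviations.* Suppose the expert believes $z$ at date $t$, reports $q$, and is truthful afterwards. If $t=1$, he loses exactly $w_1(e_v^1(z)-e_v^1(q))^2$.

If $t>1$, the report matters only through the nodes $u$ of date $t$. Their contributions add, since no two of them lie on one branch. Fix such a node, and put $d_c=m_c(z)-m_c(q)$ for its children $c$.

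The score of each opening child falls in expectation by $w_{\lambda(u)+1}d_c^2$. The report also affects $R_u$, which enters $\Pi^\circ$ with coefficient $w_{\lambda(u)}\kappa_u$. Here $\kappa_u$ is bounded, nonnegative, and determined by earlier reports. Using $1+r\le e^r$, the expectation of $R_u$ is

$$a_u(q)\Big[1+\sum_{c\text{ continuing}}d_c\Big]\le a_u(z)\exp\Big(-\sum_{c\text{ opening}}d_c\Big)\le a_u(z)+K_1\sum_{c\text{ opening}}|d_c|.$$

The constants $K_1,K_2,K$ depend only on $v$ and $\mathcal H$. The expert's gain at $u$ is thus at most a sum, over the opening children, of terms
$$K_2\,w_{\lambda(u)}|d_c|-w_{\lambda(u)+1}d_c^2\le K_2^2\,\varepsilon/4 .$$

Choose $K$ so that $\Pi^\circ$ and its terms are bounded in absolute value by $K$, and so that the total gain is at most $K\varepsilon$. Then $\Pi_v^\varepsilon=\frac12+\Pi^\circ/(2K)$ is an $\varepsilon$-truthful rule that follows $\mathcal H$, and under it
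$$I(p,q)=\frac{\varepsilon^{\alpha(L)}}{2K}\big(e_v^1(p)-e_v^1(q)\big)^2 .$$

*Step 4: all pairs at once.* Enumerate as $v_1,v_2,\dots$ the questions of finite length whose leaf functions lie in a fixed countable dense set. Let $\Pi^\varepsilon=\sum_i2^{-i}\Pi^\varepsilon_{v_i}$, or a constant if there are no such questions. Forecasts depend continuously on the leaf functions. So if $L(p,q)<\infty$, then $p$ and $q$ disagree on some $v_i$ of length $L(p,q)$. All other questions contribute nonnegatively to $I(p,q)$. ∎

When the pattern is unrestricted, Lemma 1 gives $L(p,q)=1$ for all $p\ne q$. Averaging $\Pi^0$ with its analogues started at later dates then gives a strategyproof protocol. This recovers the existence theorem of Chambers and Lambert for the model of Section 3.

### 4.2 What a pattern can elicit

For $A\subseteq\{2,\dots,T\}$, let $\ell(A)$ be the least length of a sequence of dates from 1 to $T+1$ that contains $A$.

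**Corollary 1.** *The largest value of $L(p,q)$ over pairs with $\varphi_A(p)\ne\varphi_A(q)$ is $\ell(A)$. It is attained by trees that use two outcomes and at most three signal values per date.*

*Consequently, there is a truthful rule following $\mathcal H$ with $I(p,q)>0$ whenever $\varphi_A(p)\neq\varphi_A(q)$ if and only if $\{1\}\cup A\cup\{T+1\}\in\mathcal H$. In particular, no strategyproof rule is a sum of terms that each omit an argument.*

*Proof.* If $A'\supseteq A$, then $\varphi_{A'}$ determines $\varphi_A$ by iterated expectations. Lemma 1 therefore gives $L(p,q)\le\ell(A)$ whenever $\varphi_A(p)\ne\varphi_A(q)$.

For the reverse inequality, let $p_{T+1}\ne q_{T+1}$ be two outcomes. With $s=t+1$, and with $\delta_y$ now denoting a point mass, define

$$(p_t,q_t)=\begin{cases}\big(\tfrac12\delta_{p_s}+\tfrac12\delta_{q_s},\ \delta_{(p_s+q_s)/2}\big)&\text{if }s\in A,\\ \big(\delta_{p_s},\ \delta_{q_s}\big)&\text{otherwise.}\end{cases}$$

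Every belief that arises has at most three points in its support. Let $A_t=A\cap(t,T]$. Induced trees are affine in the belief, so backward induction shows that $\varphi^t_{A_t}(p_t)\ne\varphi^t_{A_t}(q_t)$.

We claim that if $e_v^t(p_t)\ne e_v^t(q_t)$, then some branch of $v$ contains $A_t$. This is trivial for $t=T$. For $t<T$ there are two cases.

- If $t(v)>s$, then $s\notin A$, since otherwise $p_t$ and $q_t$ have the same barycenter. So $e^s_v(p_s)\ne e^s_v(q_s)$, and the induction hypothesis applies to $v$.
- If $t(v)=s$, then $a_v$ is not constant on the segment from $p_s$ to $q_s$. So some child $c$ has $e^s_c(p_s)\ne e^s_c(q_s)$, and the induction hypothesis applies to $c$.

Hence $L(p_1,q_1)\ge\ell(A)$. The remaining statements follow from Theorem 1 with $\varepsilon=0$, since $\ell(A)=1$ exactly when $\{1\}\cup A\cup\{T+1\}\in\mathcal H$. ∎

Two families of patterns illustrate the result.

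- **Settlement within $w$ periods.** If each payment involves dates at most $w$ apart, then $L(p,q)=\lceil T/w\rceil$ for every $p\neq q$. For $w<T$, a truthful rule gives no strict incentive at date 1, even to report the probability of the outcome.
- **At most $k$ arguments per payment.** For $k\ge2$, beliefs of order $j$ require $\lceil j/(k-1)\rceil$ links in the worst case. With payments on arbitrary pairs, each order of belief after the first costs one more square root.

The trees in Corollary 1 can be close to each other. The next example shows that the hardest pairs can also differ almost maximally in value.

**Proposition 1.** *Let $T\ge2$, let $n\ge5$ be a prime power, and let $|\mathcal X|=n^2$. There are finite trees $p,q$ with the following properties.*

1. *For every pattern, $L(p,q)=\ell(\{2,\dots,T\})$. In particular, $I(p,q)=I(q,p)=0$ under every truthful rule whose terms each omit an argument.*
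2. *In some dynamic decision problem with payoffs in $\{0,1\}$, expert $p$ earns $1$ and expert $q$ earns at most $3(T-1)/n$.*

*Proof.* Identify $\mathcal X$ with $\mathbb F_n^2$. A *curve* with *label* $b=(b_1,b_2)\in\mathbb F_n^2$ is the graph of a polynomial $b_1u^3+b_2u^2+c_1u+c_0$. Each curve has $n$ points, and distinct curves share at most three.

Set $z_T^b=\delta_b$. For $t<T$, define $z_t^b$ as follows. The expert will observe at date $t+1$ a uniformly drawn curve $\Gamma$ with label $b$, and will then hold the belief $\frac1n\sum_{a\in\Gamma}z_{t+1}^a$. By induction, the $z_t^b$ have disjoint supports, so his belief identifies the curve. In words, a random point of each curve is the label of the next curve, and a random point of the last curve is the outcome. Let $p=z_1^b$ and $q=z_1^{b'}$ with $b\ne b'$.

For $t<T$, the barycenter of $z_t^b$ is $n^{-2}\sum_az_{t+1}^a$, whatever $b$ is. So a question whose date-$t$ forecast varies with $b$ has root date $t+1$. It also has a child whose forecast varies among the $z_{t+1}^a$. By induction, a question that separates $p$ from $q$ has a branch containing every date from 2 to $T+1$. With Lemma 1 and Theorem 1(i), this proves the first property.

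In the decision problem, the expert names a curve at each date $2,\dots,T$. The first must have label $b$, and the label of each later one must lie on the previously named curve. He wins if the outcome lies on the last named curve.

Expert $p$ wins surely by naming the curves he observes. Expert $q$ must begin with a curve different from the one he observes. Whenever the named and observed curves differ, the next label (or the outcome) lies on the named curve with probability at most $3/n$. If it does not, he must again name a curve different from the one he observes (or he loses). A union bound over the $T-1$ dates completes the proof. ∎

### 4.3 Stage-separated protocols

For the pattern considered by Chambers and Lambert, the constants can be made explicit.

**Proposition 2.** *Let $0<\varepsilon\le1$. Under every $\varepsilon$-truthful stage-separated rule, and for all $p,q$,*
$$I(p,q)+I(q,p)\le9\,\varepsilon^{1-2^{1-T}}.$$
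*For fixed $T$ and $\varepsilon\to0$, the bound improves to $(1+o(1))\,8\varepsilon(4\varepsilon)^{-2^{1-T}}$. For a binary outcome, this is attained by the rule and the pair of experts in Section 2.*

*Proof.* Let $\rho_t$ be the supremum of $\Delta_{\{t\}}[U_t(\cdot\,;z)-U_t(\cdot\,;z')]$ over histories and beliefs. Then $\rho_T\le2$ and $I(p,q)+I(q,p)\le\rho_1$.

Let $s=t+1\le T$. Under stage separation, the function $g_k$ of Lemma 2 does not depend on $k$. Applying that lemma to two histories $k,k'$ shows that $W_s(k,\cdot)-W_s(k',\cdot)$ has oscillation at most $2N\varepsilon+\rho_s/N$. This also bounds $\rho_t$.

Choose $N\geq1$ with $2\varepsilon N(N-1)\le\rho_s\le2\varepsilon N(N+1)$. Then $|2N\varepsilon-\rho_s/N|\le2\varepsilon$, and so
$$\rho_t/\varepsilon\le\sqrt{8\rho_s/\varepsilon+4}.$$
We have $\sqrt{8r+4}\le3\sqrt r$ for $r\ge9$. Iterating $r\mapsto3\sqrt r$ from $r=9/\varepsilon$ gives the first bound. Iterating $r\mapsto\sqrt{8r+4}$ from $r=2/\varepsilon$ gives the second, since for fixed $T$ all the iterates tend to infinity. ∎

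Thus, for $\varepsilon\le\frac12$ and $T\ge1+\log_2\log_2(1/\varepsilon)$, no initial lie costs more than $19\varepsilon$. Taking $T=6$ and $\varepsilon=10^{-6}$ gives $I(p,q)<15\varepsilon$, which is the figure in the introduction.

## 5 Extension: Ex ante truthfulness

Definition 1 restricts behavior after every history, including histories that a truthful expert never reaches. The worst-case bound does not depend on this.

**Definition 6.** A rule is *ex ante $\varepsilon$-truthful* if, for every initial belief, no Borel reporting strategy yields an expected payoff more than $\varepsilon$ above that of truth-telling.

**Theorem 2.** *There are trees $p\ne q$, using two outcomes and a continuum of signals, and a constant $C$ depending only on $T$, with the following property. For every pattern $\mathcal H$ and every $\varepsilon\in[0,1]$, every ex ante $\varepsilon$-truthful rule that follows $\mathcal H$ satisfies*
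$$I(p,q)\le C\,\varepsilon^{\alpha(\ell)},\qquad\ell=\ell(\{2,\dots,T\}).$$

*Proof.* See the Appendix. ∎

When $\ell$ is finite, the exponent is the best possible. The rule $\Pi^{\varepsilon/T}$ of Theorem 1(ii) is ex ante $\varepsilon$-truthful, and every pair of distinct trees has $L\le\ell$.

## 6 Related literature

The model, the induced belief trees and the question of stage separation are due to Chambers and Lambert (2014, 2021). Their impossibility result is the closest to ours. It treats exact truthfulness and consecutive pairs of reports, and its proof observes that convex functions with the same subgradients differ by a constant. Lemma 2 is a discrete, approximate form of that envelope argument (see also Milgrom and Segal, 2002). Our construction uses the tangent representation of scoring rules (Savage, 1971) and the mixing of many simple problems, which Chambers and Lambert adapt from Allais (1953). They also use the Stone–Weierstrass theorem to separate trees.

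Our questions are a special form of the adapted functions of Hoover and Keisler (1984). Examples that separate consecutive orders of information appear there and in Bartl, Beiglböck and Pammer (2021), and the pair in Corollary 1 is of the same kind. Graphs of polynomials with small intersections are a standard device (Nisan and Wigderson, 1994).

A single square root is familiar from approximately incentive compatible mechanisms; see Balseiro, Besbes and Castro (2024). Exponents of the form $2^{-d}$ arise from a similar iteration in error bounds for matrix inequalities (Sturm, 2000). Gokul et al. (2026) prove exact and quantitative limits on truthfulness for sequential calibration measures, where an outcome is observed after each report. Li and Libgober (2023) ask when a single final report suffices to motivate learning. To our knowledge, no earlier work determines the exponent for an arbitrary pattern, or gives a lower bound for stage-separated protocols under approximate truthfulness.

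Scoring an agent against his own later statements is used in the rational proofs of Azar and Micali (2012). It has also been proposed for obtaining long-horizon forecasts from myopic AI systems (Redwood Research, n.d.). Proposition 2 bounds what a stage-separated scheme can achieve when the forecaster cares about his total payment.

## 7 Conclusion

An exactly truthful protocol elicits a higher-order belief only if one payment spans all the dates involved. Tolerating small gains from lying lets incentives pass from one payment to another, and each passage costs a square root.

These results concern direct protocols, as does the original impossibility result. This restriction matters: if the expert could be asked to repeat his earlier reports, with a fine for inconsistency, any rule could be rewritten in stage-separated form. We also measure the temptation to lie in payoffs, and not by the distance between optimal reports and the truth. Two questions remain open: the best constants for general patterns, and the exponent for each individual pair of beliefs under ex ante truthfulness.

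## References

M. Allais. Le comportement de l'homme rationnel devant le risque. *Econometrica*, 21(4):503–546, 1953.

P.D. Azar and S. Micali. Rational proofs. *Proceedings of STOC*, 2012.

S.R. Balseiro, O. Besbes, and F. Castro. Mechanism design under approximate incentive compatibility. *Operations Research*, 72(1), 2024.

D. Bartl, M. Beiglböck, and G. Pammer. The Wasserstein space of stochastic processes. arXiv:2104.14245, 2021.

C.P. Chambers and N.S. Lambert. Dynamically eliciting unobservable information. Working paper, 2014.

C.P. Chambers and N.S. Lambert. Dynamic belief elicitation. *Econometrica*, 89(1):375–414, 2021.

A. Gokul, J. Hartline, L. Hu, J. Ullman, and Y. Wu. Truthful calibration measures for sequential prediction. arXiv:2608.21348, 2026.

D.N. Hoover and H.J. Keisler. Adapted probability distributions. *Transactions of the American Mathematical Society*, 286(1):159–201, 1984.

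Y. Li and J. Libgober. Incentivizing forecasters to learn: Summarized vs. unrestricted advice. arXiv:2310.19147, 2023.

P. Milgrom and I. Segal. Envelope theorems for arbitrary choice sets. *Econometrica*, 70(2):583–601, 2002.

N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49(2):149–167, 1994.

Redwood Research. Recursive forecasting. Blog post, blog.redwoodresearch.org/p/recursive-forecasting, n.d.

L.J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66(336):783–801, 1971.

J.F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10(4):1228–1248, 2000.

## Appendix: Proof of Theorem 2

As before, we may assume $\varepsilon>0$. Throughout, $C$ denotes constants that depend only on $T$.

*The trees.* Let $J=[0,3)$, and let $f$ take the values $1,-2,1$ on its three unit intervals. For $s\in J$, let $z_T(s)$ give probability $(1+s)/5$ to an outcome $x_1$ and the rest to an outcome $x_0$. For $t<T$, let $z_t(s)$ be the law of $z_{t+1}(s')$, where $s'$ has density
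$$\tfrac13+\tfrac1{36}\,s f(s')\ \ge\ \tfrac16$$
on $J$. Each map $z_t(\cdot)$ is affine and injective. Set $p=z_1(0)$ and $q=z_1(1)$, and write $s_t$ for the report or belief $z_t(s_t)$.

Let $\mathsf E$ denote expectation under the *reference law*, in which the $s_t$ are independent, $s_1$ is uniform on $\{0,1\}$, and the others are uniform on $J$. The beliefs of an expert who is equally likely to be $p$ or $q$ have density at least $2^{-T}$ with respect to this law.

The function $U_t(s_1,\dots,s_t;s)$ is affine in $s$. Call its slope $g_t(s_1,\dots,s_t)$. For $1\le u\le t\le T$, let
$$M(u,t)=\mathsf E\,\big|\Delta_{\{u,\dots,t\}}\,g_t\big|,$$
where the two histories are independent draws from the reference law. For $t<T$, the choice of $f$ gives

$$g_t(k)=\frac1{36}\int_0^1\big[V(k,r+1)-V(k,r)\big]\,dr,\qquad V(k,r)=W_{t+1}(k,r+1)-W_{t+1}(k,r).\tag{5}$$

*Step 1.* We claim that
$$M(u,t)=0\quad\text{if }\{u,\dots,t+1\}\notin\mathcal H.\tag{6}$$
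For $t=T$, this holds because $g_T=(\Pi(\cdot,x_1)-\Pi(\cdot,x_0))/5$. For $t<T$, equation (2) shows that $\Delta_{\{u,\dots,t\}}U_{t+1}(\cdot,r;s)$ does not depend on the report $r$. So $\Delta_{\{u,\dots,t\}}W_{t+1}(\cdot,s)$ is affine in $s$, and the second difference in (5) annihilates it.

*Step 2.* We claim that for $t<T$ and every integer $N\geq1$,
$$M(u,t)\le C\big[M(u,t+1)+N\varepsilon+M(t+1,t+1)/N\big].\tag{7}$$

Let $\gamma(k,s)\ge0$ be the gain at date $t+1$, after history $k$ and with belief $s$, from the best report in $\{s-1/N,\,s,\,s+1/N\}\cap J$. Making that report and being truthful at all other dates is a Borel strategy. Ex ante truthfulness for $p$ and for $q$ therefore gives $\mathsf E\gamma\le2^T\varepsilon$.

Repeat the proof of Lemma 2 with $\gamma$ in place of $\varepsilon$. For $r\in[0,2)$, it gives

$$\Big|V(k,r)-\frac1N\sum_{i=0}^{N-1}g_{t+1}\big(k,r+\tfrac iN\big)\Big|\le\sum_{i=0}^N\gamma\big(k,r+\tfrac iN\big)+\frac{|g_{t+1}(k,r+1)-g_{t+1}(k,r)|}N.$$

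Substitute this into (5), apply $\Delta_{\{u,\dots,t\}}$, and take the expected absolute value. Every history in the mixed difference has the reference law. For $r$ uniform on $[0,1)$, each point $r+i/N$ or $r+1+i/N$ has density at most 3 relative to the uniform law on $J$. So the terms in $\gamma$ contribute at most $CN\varepsilon$.

The remaining terms are differences of $g_{t+1}$ between two such points. We bound each by comparing both points with an independent uniform point of $J$. The main term then contributes at most $C\,M(u,t+1)$, and the last error term at most $C\,M(t+1,t+1)/N$. This proves (7).

*Step 3.* Let $\Lambda(u,t)$ be the least number of links in a chain for $(u,u+1,\dots,T+1)$ whose first link contains $\{u,\dots,t+1\}$, or $\infty$ if there is none. We show by backward induction on $t$ that, for every integer $L\geq0$,
$$\Lambda(u,t)>L\quad\Longrightarrow\quad M(u,t)\le C\varepsilon^{1-2^{-L}},$$
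with $C$ independent of $L$.

The case $L=0$ follows from boundedness, so let $L\ge1$. By (6), we may assume that $\{u,\dots,t+1\}\in\mathcal H$. Then $\Lambda(u,t)>L$ forces $t<T$, $\Lambda(u,t+1)>L$, and $\Lambda(t+1,t+1)>L-1$. The claim follows from the induction hypothesis and (7) with $N=\lceil\varepsilon^{-2^{-L}}\rceil$.

Finally, $\Lambda(1,1)=\ell$ and
$$M(1,1)=\tfrac12|g_1(1)-g_1(0)|=\tfrac12|I(p,q)+I(q,p)|.$$
Take $L=\ell-1$, or let $L\to\infty$ if $\ell=\infty$. Since $I(q,p)\ge-\varepsilon$, the theorem follows. ∎
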